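# Averaging Speeds Up Gradient Boosting with Symmetric Trees by Arbitrarily Large Powers of the Dimension on Sparse Boolean Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-sequence boosting averages an exploratory ensemble into a stable one and lets the average influence the next residual. It was proposed as a remedy for the myopia of greedy boosting, but existing guarantees for momentum assume a best-fit weak learner and give at most a quadratic speed-up. We count the trees needed when each tree is grown level by level.

Our setting is squared loss, $d$ uniform binary features, a fixed target $f$ that depends on $k$ of them, and symmetric trees of fixed depth at least $k$. Split scores carry Gumbel noise, and the training set is polynomially large in the number of trees and the inverse noise level. With polynomially small split noise, three-sequence boosting reaches any fixed accuracy with $O(d^{z})$ trees, where $z$ is a forcing number of the Fourier support of $f$. Even with infinite data, no method that combines trees and residuals linearly can use fewer. Classical boosting, with any schedule of learning rates in $[0,1]$, needs $\Omega(d^{v})$ trees for a second explicit exponent $v\ge z$.

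For $x_1+\dots+x_{k-2}+x_1\cdots x_k$, the two counts are $\Theta(d)$ and $\Theta(d^{k-1})$. The gap persists, up to factors $d^{o(1)}$, for exactly greedy splits scored on fresh batches. Its cause is that classical boosting erases the simple effects that guide trees to an interaction, whereas momentum overshoots them and keeps them in the residual.

**Keywords:** Gradient boosting machines (GBM), momentum, primal averaging, schedule-free learning, symmetric trees, sparse interactions, lower bounds.

# Chapter 1. Introduction

Gradient Boosting Machines (GBMs) fit each new tree to the residual left by the earlier ones [2]. İlhan [1] argues that this makes them short-sighted, since an update that helps now can spoil the later trajectory. That thesis proposes methods that keep an exploratory and an averaged ensemble. It tests them on data designed to provoke "greedy myopia", with weak main effects, a strong interaction and distractor features.

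Existing theory cannot decide whether this diagnosis is right. The analyses of [1, 3, 5] give the booster a weak learner that always makes a guaranteed angle with the residual, which assumes away the search for interactions. Within that model, momentum replaces $1/\varepsilon$, or the condition number of the loss, by its square root. For squared loss the guarantee does not improve at all [5].

We show that the picture changes when trees must find their splits. Consider

$$f_k(x)=x_1+\dots+x_{k-2}+x_1x_2\cdots x_k,\qquad x\in\{\pm1\}^d,\quad k\ge3 .$$

The main effects lead the first tree to $x_1,\dots,x_{k-2}$. One lucky split, of probability about $1/d$, then reveals the interaction. But classical boosting removes the main effects long before this happens. Afterwards a tree needs $k-1$ lucky splits.

Momentum pushes the model slightly past the main effects. The residual therefore retains a small copy of them with the opposite sign. Split gains ignore signs, so this copy guides the trees just as well.

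Our results concern squared loss, uniform binary features, a fixed sparse target, symmetric trees, and a sufficiently large polynomial sample (Assumptions 1–3). The contributions are as follows.

1. With Gumbel-perturbed splits of polynomially small noise, three-sequence boosting learns every such target with $O(d^{z})$ trees (Theorem 1). This holds for any interpolation weight $\beta\in(0,1)$ with a tuned constant averaging weight. It also holds for the Schedule-Free GBM of [1], without warm-up, when $\beta$ is a small constant.
2. The order $d^z$ is optimal within the three-sequence family. With infinite data, it is optimal among all linear boosting methods (Theorem 2).
3. Classical boosting needs $\Omega(d^v)$ trees for every learning-rate schedule in $[0,1]$, unless the split noise is smaller than $\exp(-d^{o(1)})$ (Theorem 3). Averaging only its output does not help.
4. For $f_k$ the counts are $\Theta(d)$ and $\Theta(d^{k-1})$, on the same data and with the same weak learner (Corollary 1). No single polynomial bounds the speed-up for all $k$. Up to factors $d^{o(1)}$, the separation also holds for exactly greedy splits scored on fresh batches.

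# Chapter 2. The Number of Trees Needed by Multi-Sequence Boosting

## 2.1 Background

### 2.1.1 Gradient Boosting with Symmetric Trees

A symmetric, or oblivious, tree uses the same split at all nodes of a level. It is the weak learner of CatBoost [9]. Ustimenko, Beliakov and Prokhorenkova [10] model CatBoost's randomized split selection by adding Gumbel noise to the scores, and we adopt their rule. On binary features, such a tree is the least-squares regression on all functions of a set $U$ of variables, and $U$ is built one variable at a time.

### 2.1.2 Related Work

**Momentum in boosting.** Biau, Cadre and Rouvière [4] applied Nesterov's scheme to boosting. Lu, Karimireddy, Ponomareva and Mirrokni [5] proved an $O(1/T^2)$ rate using corrected residuals. Regularized Newton boosting attains the same order, again under an angle condition [6]. İlhan [1] adapted primal averaging [7] and schedule-free learning [8] to boosting. The recursion that we study is taken from [1, 8]. We do not use the convergence theorem of [1].

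**Greedy trees and sparse functions.** Abbe, Boix-Adserà and Misiakiewicz introduced the merged-staircase property [12] and leap complexity [13] for neural networks. Tan, Klusowski and Balasubramanian [14] showed that CART and random forests need exponentially many samples when the staircase property fails. Their observation that a relevant variable with no marginal signal is found only by chance underlies our Lemma 3(a). Boosting with randomized trees has been studied through its kernel limit [10] and its vanishing-step limit [11]. The closure operation below is a hypergraph form of zero forcing [15], or equivalently of erasure peeling [16].

**Positioning of our contribution.** These works analyze either momentum with an idealized learner or greedy trees without momentum. We analyze how momentum changes the splits that later trees can find. To our knowledge, this gives the first more-than-quadratic separation between boosting with and without momentum in terms of the dimension exponent of the number of trees.

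## 2.2 Methods

### 2.2.1 Problem Statement

Write $\chi_A(x)=\prod_{i\in A}x_i$ and $f=\sum_A\hat f(A)\chi_A$. Norms of functions are population $L^2$ norms.

**Assumption 1 (Sparse target).** The input $x$ is uniform on $\{\pm1\}^d$, and $y=f(x)+\xi$ with independent noise $\xi\sim N(0,\sigma^2)$, $\sigma>0$. The nonconstant function $f$ depends on a set $S$ of $k$ variables. The training set has $n$ independent examples. We keep $f$, $\sigma$ and a depth $D\ge k$ fixed and let $d\to\infty$.

Let $H=\{A\ne\emptyset:\hat f(A)\neq0\}$. We call its members *monomials*.

**Assumption 2 (Weak learner).** A tree starts from $U=\emptyset$ and adds a new variable $D$ times. The *gain* of a variable is the reduction in empirical mean squared error caused by adding it to $U$. One of two rules makes the choice.

- **Rule S (softmax).** Gains are computed on the training set. Variable $i$ is chosen with probability proportional to $\exp(\mathrm{gain}_i/\tau)$, where $\tau\in(0,1]$. This is greedy selection with Gumbel noise of scale $\tau$.
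- **Rule G (greedy).** At each level, gains are computed on a fresh batch of $m\ge\log^3d$ examples, and a maximizer is chosen. Here we put $\tau=1/m$.

Under both rules, leaf values are mean residuals on the training set.

**Algorithm 1 (Three-sequence boosting [1, 8]).** Fix $\beta\in[0,1)$, and let $F_0=G_0$ be the mean training label. For $t=0,\dots,T-1$:

1. Set $Y_t=(1-\beta)G_t+\beta F_t$.
2. Fit a tree $h_t$ to the residual $y-Y_t(x)$. Call its variable set $U_t$.
3. Set $G_{t+1}=G_t+\eta_th_t$.
4. Set $F_{t+1}=(1-c_t)F_t+c_tG_{t+1}$.

Output $F_T$.

The weights $c_t\in[0,1]$ are fixed in advance. The rate $\eta_t\in[0,1]$ may depend on earlier rounds. Classical GBM is the case $\beta=0$, $c_t\equiv1$. Schedule-Free GBM without warm-up has constant $\eta$ and $c_t=1/(t+1)$. Put

$$\gamma_t=\frac{c_t}{1-\beta},\qquad \Gamma=\begin{cases}1,&\beta=0,\\ \exp\big(4\sum_{t<T}\gamma_t\big),&\beta>0.\end{cases}$$

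**Assumption 3 (Enough data).** We have $n\ge C_0\Gamma^4T^2\tau^{-1}\log d$, for a sufficiently large constant $C_0=C_0(f,D,\sigma)$. Under Rule G we also require $\Gamma=O(1)$.

Below, $C$ denotes constants independent of $d$, and $d$ is sufficiently large.

### 2.2.2 Two Exponents

A variable $i$ *completes* $B$ at $U$ if $B\setminus U=\{i\}$. For $J\subseteq H$, the closure $\mathrm{cl}_J(Q)$ is obtained from $Q$ by repeatedly adding variables that complete members of $J$. Let $H_{\ge j}=\{B\in H:|B|\ge j\}$.

**Definition 1.** For $A\in H$, set

$$z(A)=\min\{|Q|:Q\subseteq S,\ A\subseteq \mathrm{cl}_H(Q)\},$$

$$v(A)=\min\{|B|-1:B\in H,\ A\subseteq \mathrm{cl}_{H_{\ge|B|}}(B)\}.$$

Let $z=\max_A z(A)$ and $v=\max_A v(A)$.

Thus $z(A)$ counts the lucky splits needed to reach $A$ when every monomial is available as a guide. In $v(A)$, the lucky splits must all lie in one monomial, and smaller monomials give no help. We have $z(A)\le v(A)\le|A|-1$. Also, $z=0$ exactly when $f$ is a merged staircase. For $f_k$, we have $z=1$ and $v=k-1$.

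### 2.2.3 Convergence Analysis

The analysis has three parts. We first reduce the algorithm to one planar recursion per monomial and estimate the split probabilities. We then show that, for $\beta>0$, each residual coefficient stays away from zero in all but one round. Finally, we show that, for $\beta=0$, guiding monomials are used up much faster than they help.

#### 2.2.3.1 Setup and Notation

Round $t$ *hits* $B$ if $B\subseteq U_t$. Let $I_t(B)$ be the indicator of this event. Let $\tilde e_t(B)$ and $\tilde w_t(B)$ be the Fourier coefficients of $f-Y_t$ and $f-F_t$. Write

$$\hat h_t(B)=I_t(B)\big(\tilde e_t(B)+\zeta_t(B)\big),$$

where $\zeta_t(B)$ is the estimation error. Put $\alpha_t=\eta_t(1-\beta+\beta c_t)\in[0,\eta_t]$.

Since $G_t-F_t=(Y_t-F_t)/(1-\beta)$, Algorithm 1 gives, for each $B$,

$$
\begin{aligned}
\tilde e_{t+1}&=\tilde e_t-\beta\gamma_t(\tilde w_t-\tilde e_t)-\alpha_tI_t(\tilde e_t+\zeta_t),\\
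\tilde w_{t+1}&=\tilde w_t-\gamma_t(\tilde w_t-\tilde e_t)-c_t\eta_tI_t(\tilde e_t+\zeta_t).
\end{aligned}\tag{2.1}
$$

The *ideal coefficients* $e_t(B),w_t(B)$ obey (2.1) with the same hits and with $\zeta_t=0$. They start at $\hat f(B)$ for $B\in H$ and at zero otherwise, so they vanish outside $H$.

The *ideal gain* of $i$ at $U$ is

$$g_i=\sum_{B:\ B\setminus U=\{i\}}e_t(B)^2 .$$

A monomial is *live* if $e_t(B)^2>\tau$. A variable is *assisted* if it completes a live monomial. A step that adds an unassisted variable of $S$ is a *guess*.

#### 2.2.3.2 Key Lemmas

**Lemma 1 (Tracking).** With probability at least $1-1/d$ over the training set, the following hold for all possible splits and all rounds:

$$\sum_B|\tilde e_t(B)-e_t(B)|\le\sqrt\tau,\qquad \sum_B|\tilde w_t(B)-w_t(B)|\le\sqrt\tau,$$

$$|e_t(B)|\le\Gamma|\hat f(B)|,\qquad|\zeta_t(B)|\le1 .$$

Moreover, every training-set gain satisfies $g_i/4-\tau\le\mathrm{gain}_i\le3g_i+\tau$.

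*Proof.* Let $\varrho=C\sqrt{\log d/n}$. By Hoeffding's inequality, Gaussian tails and a union bound, we may assume that the training means of $\chi_B$, for $1\le|B|\le2D$, and of $\xi\chi_B$, for $|B|\le D$, are at most $\varrho$ in absolute value.

For $|U|\le D$, the Gram matrix of $\{\chi_B:B\subseteq U\}$ then differs from the identity by at most $2^D\varrho\le1/2$, in both the row-sum and spectral norms. The normal equations show that each coefficient of the fit on $U$ differs from $\tilde e_t(B)$ by at most $2\varrho(\|\tilde e_t\|_1+1)$.

Put $\nu=2\varrho(\Gamma\|\hat f\|_1+2)$. Assumption 3 gives $2^{D+3}T\Gamma\nu\le\sqrt\tau$.

Suppose that both state variables in (2.1), and the forcing $\zeta_t$, are bounded by $M$ in absolute value. Since $\alpha_t\le1$ and $c_t\eta_t\le\gamma_t$, the next state is bounded by $(1+4\gamma_t)M$. If $\beta=0$, it is bounded by $M$, because both updates are then convex combinations. This gives $|e_t(B)|\le\Gamma|\hat f(B)|$.

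Apply the same bound to the difference between the actual and ideal trajectories. As long as the estimation errors are at most $\nu$, the differences are at most $\Gamma\nu$. They vanish outside the at most $2^DT$ sets that have been hit or initialized. Their sum is therefore at most $\sqrt\tau$. Hence $\|\tilde e_t\|_1\le\Gamma\|\hat f\|_1+1$, and the next estimation error is again at most $\nu$. This closes the induction.

Finally, a gain is the squared empirical norm of the difference between the fits on $U\cup\{i\}$ and on $U$. The coefficients of this difference are within $4\Gamma\nu$ of their ideal values. Its squared empirical norm is between $1/2$ and $3/2$ times its squared coefficient norm. The gain bounds follow from $48\cdot2^D\Gamma^2\nu^2\le\tau$. ∎

From now on we fix a training set for which Lemma 1 holds.

**Lemma 2 (Split probabilities).** There are constants $a_1,a_2>0$ and $\kappa\in(0,1/2]$, and a number $K\ge1$, with the following properties. At every step, conditionally on the past, each $i\in S\setminus U$ satisfies:

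- **(a)** If $i$ is unassisted, it is chosen with probability at most $K/d$.
- **(b)** If $g_i\le a_1\tau\log d$, it is chosen with probability at most $Kd^{-1/2}$.
- **(c)** The probability that the chosen variable is $i$ or is assisted is at least $1/(Kd)$. It is at least $d^{\kappa-1}/K$ if $g_i\ge a_1\tau\log d/|H|$, and at least $1/K$ if $g_i\ge a_2\tau\log d$.

Under Rule S, $K$ depends only on $|H|$. Under Rule G, $K=d^{o(1)}$.

*Proof for Rule S.* Each weight $W_i=\exp(\mathrm{gain}_i/\tau)$ is at least $1$, so the total weight is at least $d/2$. By Lemma 1,

$$e^{g_i/(4\tau)-1}\le W_i\le e^{3g_i/\tau+1}.$$

Unassisted variables have weight at most $K_0=e^{3|H|+1}$. The probability in (c) is therefore at least

$$\frac{W_i}{W_i+K_0d}\ge\frac{\min(1,W_i/d)}{2K_0}.$$

All claims follow with $a_1=1/6$, $a_2=4$, $\kappa=1/(24|H|)$ and $K=2eK_0$.

*Proof for Rule G.* We use the Gaussian case of the Gärtner–Ellis theorem [17, Theorem 2.3.6]. Put $L=\sqrt{2\log d}$. Suppose that random vectors $Z$ of fixed dimension satisfy

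$$L^{-2}\log\mathbb E\,e^{L^2\langle\theta,Z\rangle}\to\tfrac12\theta^\top\Sigma\theta\quad\text{for all }\theta,$$

with $\Sigma\succ0$. Then $\mathbb P(Z\in E)$ is at most $d^{-\inf_{u\in E}u^\top\Sigma^{-1}u+o(1)}$ for closed $E$, and at least this for open $E$.

It suffices to prove our estimates along an arbitrary sequence of states with $d\to\infty$. We pass to a subsequence on which $|U|$ and $U\cap S$ are fixed and the finitely many parameters below converge, possibly to infinity.

*Reduction to sums.* Let $r=\sum_{B\not\subseteq U}e_t(B)\chi_B+\xi$. Replacing the true residual by $r$ changes $\sqrt{m\,\mathrm{gain}_i}$ by at most $1$. Indeed, this quantity is the norm of a projection that annihilates functions of $x_U$, and the remaining pointwise error is at most $m^{-1/2}$ by Lemma 1.

For a cell $\omega\in\{\pm1\}^U$, let $s_\omega^2=\mathbb E[r^2\mid\omega]$, and let $s=\max_\omega s_\omega$. Then $\sigma^2\le s_\omega^2\le\bar s^2$, where $\bar s^2$ is a constant upper bound on $\sigma^2+\Gamma^2\|\hat f\|_1^2$. Summing over the batch, define vectors indexed by cells:

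$$X_i(\omega)=\frac{2^{|U|/2}}{sL\sqrt m}\sum_{l\in\omega}r_lx_{li},\qquad \mu_i^2:=\|\mathbb EX_i\|^2=\frac{g_i}{2s^2\tau\log d}.$$

If cell $\omega$ has $N_\omega$ examples and sample means $\bar r_\omega,\bar x_{\omega i}$, then

$$m\,\mathrm{gain}_i=\sum_\omega\frac{\big(\sum_{l\in\omega}(r_l-\bar r_\omega)x_{li}\big)^2}{N_\omega(1-\bar x_{\omega i}^2)}.$$

Outside an event of probability $O(d^{-3})$, we have $N_\omega\sim m2^{-|U|}$, and all these sample means are $O(\sqrt{\log d/m})$. Thus, simultaneously for all $i$,

$$\sqrt{m\,\mathrm{gain}_i}/(sL)=(1+o(1))\|X_i\|+o(1).$$

*Irrelevant variables.* Condition on the noise and on the coordinates in $S\cup U$. The $X_j$ with $j\notin S\cup U$ are then independent, identically distributed Rademacher sums.

Outside an event of probability $O(d^{-3})$, the cellwise sample means of $r^2$ are $s_\omega^2+o(1)$, and $\max_l|r_l|=O(\sqrt{\log(md)})$. Since $m\ge\log^3d$, expanding $\log\cosh$ verifies the Gärtner–Ellis hypothesis with $\Sigma=\mathrm{diag}(s_\omega^2/s^2)$. Hence the conditional probability that $\|X_j\|>u$ is $d^{-u^2+o(1)}$.

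For fixed $\epsilon>0$, the maximum of these norms is therefore at least $1-\epsilon$ with conditional probability $1-O(d^{-3})$. It is at most $1+\epsilon$ with conditional probability $1-o(1)$.

*Relevant variables.* Consider jointly those $i\in S\setminus U$ with bounded $\mu_i$. They include all unassisted relevant variables, for which $\mu_i\to0$. The summands are uniformly sub-Gaussian, their means tend to zero, and $L/\sqrt m\to0$. The theorem therefore applies to the centered vector $(X_i-\mathbb EX_i)_i$.

Its matrix $\Sigma$ is block diagonal over cells, with entries the limits of $\mathbb E[r^2x_ix_j\mid\omega]/s^2$. The noise contributes only to the diagonal. Thus $\Sigma\succeq(\sigma^2/\bar s^2)I$, and its off-diagonal entries have absolute value at most $1-\sigma^2/\bar s^2$.

To be chosen, $i$ needs $\|X_i\|\ge1-2\epsilon$, apart from an event of probability $O(d^{-3})$. Letting $\epsilon\downarrow0$, its probability of being chosen is at most $d^{-(1-\mu_i)_+^2+o(1)}$. This proves (a), and (b) with $a_1=\sigma^2/8$.

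For (c), it suffices that $i$ beat every other unassisted variable. If $\lim\mu_i\ge2$, this has probability tending to one, by Chebyshev's inequality. This case gives the last claim, with $a_2=8\bar s^2$.

Otherwise, choose a cell $\omega^*$ with $s_{\omega^*}=s$, and put $\lambda^2=((1+3\epsilon)^2-\mu_i^2)_+$. Consider the deviation equal to $\pm\lambda$ times column $(i,\omega^*)$ of $\Sigma$, with the sign of $\mathbb EX_i(\omega^*)$. Its cost $u^\top\Sigma^{-1}u$ is $\lambda^2$. At this deviation, $\|X_i\|\ge1+3\epsilon$. Every other unassisted relevant variable has norm at most $\lambda(1-\sigma^2/\bar s^2)<1$, for small $\epsilon$.

A small neighborhood of this deviation has probability at least $d^{-\lambda^2-o(1)}$, which dominates the exceptional probability $O(d^{-3})$. Conditionally on it, the irrelevant norms are at most $1+\epsilon$ with probability tending to one. The probability in (c) is thus at least $d^{-(1-\mu_i^2)_+-o(1)}$. This proves the remaining claims, with $\kappa=a_1/(2\bar s^2|H|)$. ∎

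Let $q_t(A)$ be the probability that round $t$ hits $A$, given the earlier rounds. Call round $t$ *clear* if $e_t(B)^2\ge a_2\tau\log d$ for all $B\in H$. Whether a round is clear is determined before it starts.

**Lemma 3 (Hit probabilities).** For $A\in H$:

- **(a)** In every round, $q_t(A)\le2^D(kK/d)^{z(A)}$.
- **(b)** In a clear round, $q_t(A)\ge p_A:=K^{-k}d^{-z(A)}$.
- **(c)** If $e_t(A)^2\ge a_2\tau\log d$, then $q_t(A)\ge K^{-k}d^{-(k-1)}$.

*Proof.* (a) If $Q$ is the set of guessed variables, then $U_t\cap S\subseteq\mathrm{cl}_H(Q)$. A hit therefore requires at least $z(A)$ guesses. Each step is a guess with conditional probability at most $kK/d$. Take a union bound over their positions.

(b) Choose $Q$ attaining $z(A)$. Suppose that the current set satisfies $U\subseteq S$ and $A\not\subseteq U$. If some variable completes a monomial, Lemma 2(c) shows that the next variable lies in $S$ with probability at least $1/K$.

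Otherwise $U$ is closed, so $Q\not\subseteq U$, and no variable is assisted. A specified element of $Q\setminus U$ is then chosen with probability at least $1/(Kd)$. Along these choices the second case occurs at most $|Q|$ times, and $A$ is covered within $k\le D$ steps.

(c) While $U\subsetneq S$, the next variable lies in $S$ with probability at least $1/(Kd)$. If $|U|=k-1$ and $A\not\subseteq U$, the missing variable completes $A$, and the bound improves to $1/K$. ∎

#### 2.2.3.3 Overshoot Analysis

In this subsection, $\beta\in(0,1)$, the rate $\eta\in(0,1)$ is constant, and $c_t>0$ is nonincreasing. Fix a monomial and divide its ideal coefficients by its coefficient in $f$, so that $e_0=w_0=1$. By (2.1), the gap $u_t=w_t-e_t$ satisfies

$$u_{t+1}=(1-c_t)\big(u_t+\eta(1-\beta)I_te_t\big).\tag{2.2}$$

The next two lemmas are deterministic. They hold for any pattern of hits that meets their hypotheses.

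**Lemma 4 (Overshoot).** Let $0<b\le\eta(1-\beta)/80$. Suppose that, at time $s$, we have $0<\theta\le e_s\le w_s\le1$ and $\gamma_s\le b$. Divide the rounds from $s$ onward into consecutive *blocks*, each as short as possible subject to $\sum\gamma_t\ge b$.

If each of the first $j\ge0$ blocks contains a hit, then the following hold at times $t\le T$, from $s$ until block $j+1$ is completed.

- **(a)** The sequence $w_t$ is nonincreasing, and $w_t\ge\theta/\Gamma$.
- **(b)** With at most one exception, $|e_t|\ge\Delta:=\beta\gamma_T\theta/(4\Gamma)$.
- **(c)** Once $j$ blocks are completed, $w_t\le e^{-(j-j_0)b/2}$, where $j_0=\lceil1/(40b)\rceil$.

*Proof.* Put $\rho_t=e_t/w_t$. We show inductively that $w_t>0$ and $-1/4\le\rho_t\le1$. By (2.1),

$$w_{t+1}=(1-\lambda_t)w_t,\qquad\lambda_t=\gamma_t-(\gamma_t-c_t\eta I_t)\rho_t .$$

Hence $0\le\lambda_t\le2\gamma_t$, and $\lambda_t\ge\gamma_t/2$ whenever $\rho_t\le1/2$. Moreover,

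$$\rho_{t+1}=\frac{(1-\alpha_tI_t)\rho_t-\beta\gamma_t(1-\rho_t)}{1-\lambda_t},$$

so

$$|\rho_{t+1}-(1-\alpha_tI_t)\rho_t|\le5\gamma_t.\tag{2.3}$$

If $e_t\ge0$, then (2.2) gives $\rho_{t+1}\le1$. If $e_t<0$, then $e_{t+1}<0$. This proves the upper bound on $\rho$.

Every block has $\sum\gamma_t\le2b$, and $\alpha_t\ge80b$. By (2.3), a block containing a hit replaces the negative part $\rho^-$ by at most $(1-80b)\rho^-+10b$. Thus $\rho^-\le1/8$ at the ends of the first $j$ blocks. Inside the first $j+1$ blocks, $\rho^-\le1/8+10b\le1/4$. This closes the induction, and (a) follows from $1-2\gamma_t\ge e^{-4\gamma_t}$.

The same argument gives $|\rho_t|\le(1-80b)^i+1/4$ throughout block $i+1$, for $i\le j$. After $j_0$ blocks this is at most $1/2$. Each later block then multiplies $w$ by at most $e^{-b/2}$, which proves (c).

For (b), write

$$e_{t+1}=(1-\alpha_tI_t+\beta\gamma_t)e_t-\beta\gamma_tw_t .$$

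The coefficient of $e_t$ lies in $[0,2]$, and $\beta\gamma_tw_t\ge4\Delta$. Therefore $e_t<\Delta$ implies $e_{t+1}\le-2\Delta$. Only the first time at which $e_t<\Delta$ can be exceptional. ∎

**Lemma 5 (Start-up).** Suppose that there are at most $N$ hits before time $s$, where $N\ge1$, and that $\beta\le(1-\eta)^N/(2N)$. Then

$$(1-\eta)^N/2\le e_t\le w_t\le1\qquad\text{for all }t\le s.$$

*Proof.* As long as $e_t\ge0$, equations (2.1) and (2.2) show that $u_t\ge0$ and that $e_t,w_t$ are nonincreasing. They also give $u_{t+1}\le u_t-c_tu_t+(1-\beta)I_t$. Summing yields $\sum\beta\gamma_tu_t\le\beta N$. Since $\alpha_t\le\eta$, the recursion for $e$ gives

$$e_{t+1}\ge(1-\eta)^N-\beta N\ge(1-\eta)^N/2.$$

This continues the induction. ∎

#### 2.2.3.4 Myopia Analysis

A tree that reaches $A$ with fewer than $v(A)$ guesses must use a live monomial as a guide. The next lemma shows that live monomials are hit polynomially more often than they lead to $A$ in this way.

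**Lemma 6 (Cost of guidance).** In every round,

$$q_t(A)\le CK^{2D}\Big(d^{-v(A)}+d^{-\kappa}\sum_{B\text{ live}}q_t(B)\Big).$$

*Proof.* Let $R$ be the probability that the tree has an assisted step. Then $R\le\sum_{B\text{ live}}q_t(B)$.

Call $B$ *strong* if $e_t(B)^2\ge a_1\tau\log d/|H|$. Strong monomials are live. Call an assisted step *weak* if it completes no strong monomial. By Lemma 2(b), each step is weak with conditional probability at most $kKd^{-1/2}$.

Apply Lemma 2(c) successively to the elements of a live $B$. Either an assisted step occurs on the way, or we reach the last element, which is itself assisted. Hence

$$R\ge(Kd)^{-|B|}\ \text{ if $B$ is live},\qquad R\ge d^{\kappa}(Kd)^{-|B|}\ \text{ if $B$ is strong}.\tag{2.4}$$

Trees with at least $v(A)$ guesses have probability at most $2^D(kK/d)^{v(A)}$. Consider a tree that hits $A$ with fewer guesses. Since $v(A)<|A|$, it has an assisted step. Let $j<v(A)$ be the number of guesses before the first assisted step. We distinguish three cases, for each of the boundedly many values of $j$.

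*Case 1: a guess or a weak step follows the first assisted step.* Conditioning on the first assisted step bounds this probability by $CKd^{-1/2}R$.

*Case 2: some strong monomial has size at most $j$.* The probability of making $j$ guesses is at most $C(K/d)^j$. By (2.4), this is at most $CK^{2D}d^{-\kappa}R$.

*Case 3: Case 2 fails, and the first assisted step completes no live monomial of size $j+1$.* Every monomial completed by that step has size at most $j+1$. The step therefore completes a live monomial of size at most $j$, and it is weak. The probability is at most $C(K/d)^jKd^{-1/2}$. By (2.4), this is at most $CK^{2D}d^{-1/2}R$.

Suppose that none of the cases applies. The first assisted step then completes a monomial $B$ of size $j+1$, which consists of all relevant variables chosen so far. Every later relevant variable completes a strong monomial, and every strong monomial has size at least $|B|$. Thus $A\subseteq\mathrm{cl}_{H_{\ge|B|}}(B)$. This gives $v(A)\le j$, a contradiction. ∎

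#### 2.2.3.5 Main Convergence Results

**Theorem 1 (Three-sequence boosting).** Fix $\varepsilon,\delta\in(0,1)$ and a constant rate $\eta\in(0,1)$. Under Assumptions 1–3 and Rule S, for large $d$,

$$\mathbb P\big(\|F_T-f\|\le\varepsilon\big)\ge1-\delta$$

in each of the following cases.

- **(a)** The weight $\beta\in(0,1)$ is any constant, $c_t\equiv c$ for a suitable $c=\Theta(d^{-z})$, the horizon is a suitable $T=\Theta(d^z)$, and $\tau\le1/(CT^2\log d)$. Here $\Gamma=O(1)$.
- **(b)** The weights are $c_t=1/(t+1)$, the constant $\beta$ lies in $(0,\beta_0]$ for some $\beta_0=\beta_0(f,D,\eta,\delta)>0$, the horizon satisfies $T\ge Cd^z$, and $\tau\le1/(CT^{18}\log d)$. Here $\Gamma=O(T^8)$.

Under Rule G, part (a) holds with $c=d^{-z-o(1)}$ and $T=d^{z+o(1)}$.

*Proof.* In each case we choose a block size $b$ and a starting time $s_A$ for each monomial. Put

$$J=j_0+\lceil(2/b)\log(1+2\|f\|/\varepsilon)\rceil,$$

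and let $M$ be a large constant.

*Parameters for (a).* Take $b=\eta(1-\beta)/80$, $s_A=0$ and $\theta=1$. Let

$$\ell=\lceil MK^kd^z\rceil,\qquad c=(1-\beta)b/\ell,\qquad T=J\ell.$$

There are $J$ blocks, each of length $\ell$. We have $\Gamma=e^{4Jb}$ and $\Delta\ge1/(CT)$.

*Parameters for (b).* Assume $\beta\le1/2$, so that $1/(t+1)\le\gamma_t\le2/(t+1)$. Take $b=\eta/160$ and $s_A=\lceil M/p_A\rceil$, with $M\ge2/b$.

A block starting at time $r$ has length at least $br/2$. The $i$th block of $A$, counting from zero, therefore has length at least $(b/2)(1+b/2)^iM/p_A$. The first $J$ blocks end by time $\lceil(s_A+1)e^{2bJ}\rceil\le Cd^z$.

By Lemma 3(a), the expected number of hits of $A$ before $s_A$ is bounded by a constant independent of $d$ and $\beta$. By Markov's inequality, there is a constant $N$ such that all these numbers are at most $N$ with probability at least $1-\delta/3$. Put $\beta_0=(1-\eta)^N/(2N)$. On this event, Lemma 5 supplies the initial condition of Lemma 4, with $\theta=(1-\eta)^N/2$. We have $\Gamma\le e^8T^8$ and $\Delta\ge1/(CT^9)$.

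*Every block contains a hit.* In both cases, the condition on $\tau$ ensures that

$$\hat f(A)^2\Delta^2\ge a_2\tau\log d\qquad\text{for all }A\in H.$$

Suppose that some block completed by time $T$ contains no hit of its monomial. Take such a block that ends first. Through its last round, Lemma 4 applies to every monomial whose starting time has passed, and Lemma 5 applies to the others. All but at most $|H|$ rounds of this block are therefore clear.

Now fix a block of $A$ of length $\ell'$. Apply Lemma 3(b) at its successive clear rounds. The probability that it has at least $\ell'-|H|$ clear rounds but no hit of $A$ is at most $\exp(|H|-p_A\ell')$.

The sum of these bounds over all monomials and blocks is at most

$$|H|Je^{|H|-M}\quad\text{in (a)},\qquad |H|e^{|H|}\sum_{i\ge0}e^{-(b/2)(1+b/2)^iM}\quad\text{in (b)}.$$

Choose $M$, before choosing $N$, so that this is at most $\delta/3$.

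*Conclusion.* With probability at least $1-2\delta/3-1/d$, Lemma 4 applies up to time $T$ for every monomial. Parts (a) and (c) of that lemma give $\sum_Aw_T(A)^2\le\varepsilon^2/4$. Lemma 1 then gives $\|F_T-f\|\le\varepsilon/2+\sqrt\tau\le\varepsilon$.

The proof of (a) allows $K=d^{o(1)}$, so it also covers Rule G. ∎

For the next result, a *linear boosting method with infinite data* may fit its next tree to any linear combination of $f$, the constant function and all earlier trees. It uses Rule S with population gains and population leaf means. It may choose the coefficients and the temperature $\tau>0$ adaptively, and it outputs any linear combination of its trees and a constant.

For squared loss, this class includes SPA-GBM [1], the accelerated methods of [4, 5], model shrinkage, and fully corrective boosting.

**Theorem 2 (Optimality of $z$).** Let $z(A)=z$. In each of the following cases, $\|F_T-f\|\ge|\hat f(A)|$ with probability tending to one.

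- **(a)** Algorithm 1 is run under Assumptions 1–3 with any parameters. Under Rule S, $T=o(d^z)$. Under Rule G, $T\le d^{z-\epsilon}$ for a fixed $\epsilon>0$.
- **(b)** A linear boosting method with infinite data is run for $T=o(d^z)$ rounds.

*Proof.* If $A$ is never hit, the output has coefficient zero on $\chi_A$. Part (a) therefore follows from Lemma 3(a) and a union bound over rounds.

In (b), induction shows that all targets and trees lie in the span of $1$ and $\{\chi_B:B\in H\}$. A variable that completes no member of $H$ has gain zero, so it is chosen with probability at most $1/(d-D)$. A hit of $A$ requires at least $z$ such choices from $S$. Each round thus hits $A$ with probability $O(d^{-z})$. ∎

**Theorem 3 (Classical boosting).** Let $\beta=0$, under Assumptions 1–3.

- **(a)** Let $v(A)=v$ and $\log(1/\tau)\le d^{o(1)}$. Suppose that $T=o(d^v)$ under Rule S, or that $T\le d^{v-\epsilon}$ for a fixed $\epsilon>0$ under Rule G. Then, for any rates $\eta_t\in[0,1]$ chosen from the past and any averaging weights, $\hat F_T(A)\to0$ in probability. In particular, $\|F_T-f\|\ge|\hat f(A)|-o(1)$ with probability tending to one.
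- **(b)** Let $c_t\equiv1$, let $\eta\in(0,1]$ be constant, and suppose that $\tau\log d\to0$. Then any fixed accuracy and confidence are reached with $O(d^{k-1})$ trees under Rule S, and with $d^{k-1+o(1)}$ trees under Rule G.

*Proof.* When $\beta=0$,

$$e_t(B)=\hat f(B)\prod_{s<t}\big(1-\eta_sI_s(B)\big).$$

A monomial therefore stops being live after a bounded amount of fitting:

$$\sum_t\eta_tI_t(B)\,\mathbf 1\{B\text{ is live in round }t\}\le\Lambda:=1+\tfrac12\log^+(\|f\|^2/\tau).$$

Put $Z=\sum_{t<T}\eta_tI_t(A)$. Multiply Lemma 6 by $\eta_t$, sum over rounds, and take expectations. This gives

$$\mathbb EZ\le CK^{2D}\big(Td^{-v}+|H|\Lambda d^{-\kappa}\big)\longrightarrow0 .$$

By Lemma 1, $|\hat G_t(A)|\le(|\hat f(A)|+2)Z$ for every $t\le T$. The output is a convex combination of the $G_t$, which proves (a).

For (b), each $|e_t(A)|$ is nonincreasing, and each hit multiplies it by $1-\eta$. Until it falls below $\sqrt{a_2\tau\log d}=o(1)$, Lemma 3(c) gives a hit probability of at least $K^{-k}d^{-(k-1)}$ per round. A constant number of hits per monomial suffices. Markov's inequality for the waiting times and Lemma 1 finish the proof. ∎

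**Corollary 1 (Unbounded polynomial speed-up).** Fix $k\ge3$, $D\ge k$ and $\varepsilon,\delta\in(0,1)$. Take $f=f_k$, $\tau=d^{-3}$ and $n=d^{2k+2}$. The number of trees needed to reach error $\varepsilon$ with probability $1-\delta$ is as follows.

| Method | Rule S | Rule G, $m=d^3$ |
|---|---|---|
| Three-sequence boosting, tuned as in Theorem 1(a) | $\Theta(d)$ | $d^{1+o(1)}$ |
| Classical GBM, best schedule in $[0,1]$ | $\Theta(d^{k-1})$ | $d^{k-1+o(1)}$ |

Under Rule S, with $\tau=d^{-19}$ and $n=d^{2k+50}$, the same separation holds between Schedule-Free GBM, tuned as in Theorem 1(b), and classical GBM.

*Proof.* Here $z=1$ and $v=k-1$, and both are attained by the interaction, whose coefficient is $1$. The stated values of $n$ and $\tau$ satisfy the hypotheses of Theorems 1–3 for all horizons involved. ∎

## 2.3 Examples

The table lists the exponents for several targets. They follow directly from Definition 1.

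| Target | $z$ | $v$ |
|---|---|---|
| $x_1+x_1x_2+x_1x_2x_3$ | 0 | 0 |
| $x_1\cdots x_k$ | $k-1$ | $k-1$ |
| $x_1+x_2x_3+x_1x_2x_3x_4$ | 1 | 3 |
| $x_1x_2+x_1x_2x_3x_4$ | 2 | 3 |
| $x_1+\dots+x_j+x_1\cdots x_k$, with $j\le k-2$ | $k-1-j$ | $k-1$ |

In the last four rows, $v=k-1$, so our theorems give the exact exponent of both methods. The pure parity shows that averaging cannot help when there is nothing to guide the trees. The fourth row has leap two in the sense of [13], but needs two guesses, because each tree starts afresh.

The last row is the situation that motivated [1]: main effects, one interaction and many distractors. Each of the $j$ main effects saves three-sequence boosting a factor of order $d$. For classical boosting, they leave the order of the number of trees unchanged.

# Chapter 3. Conclusion

For symmetric trees and sparse Boolean targets, greedy myopia has a precise cost. Classical boosting removes the effects that later trees need as guides. Feeding an averaged ensemble back into the residual preserves those effects, and it attains the optimal order $d^z$ for linear boosting methods. The resulting speed-up can be an arbitrarily large power of the dimension. Averaging the output alone does not achieve it.

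The results have several limitations.

- The features are uniform and binary, and the sparsity and depth are fixed.
- Symmetry of the trees is used to separate the Fourier coefficients. Trees that split each node independently are not covered.
- The sample sizes are polynomial but not optimized, and Assumption 3 restricts the finite-sample lower bounds as well as the upper bounds.
- The upper bound requires $\beta<1$, so it does not cover two-sequence SPA-GBM. With weights $1/(t+1)$, it requires a small $\beta$.
- Theorem 3 concerns unregularized GBM. Model shrinkage and minimum-gain thresholds may also preserve guiding effects.
- We do not claim that $v$ is the exact exponent of classical boosting when $v<k-1$.

The Adam-style targets of [1] are nonlinear and so escape Theorem 2. Whether they can lower the exponent $z$ remains open.
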